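\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{Def}{Definition}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bN}{\boldsymbol{N}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\nb}{\overline{n}}
\newcommand{\Kd}{K_{\mathrm{diag}}}
\newcommand{\Kr}{K_{\mathrm{Ram}}}
\newcommand{\Kg}{K_{\mathrm{gen}}}

\title{\bf Speed limits for single-photon corrections at a fixed Rabi angle:\\
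energy-basis atoms versus coherent atoms under an ideal set-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how many probe atoms are needed to steer a cavity field
with at most $\nu$ photons to a given Fock state with a given fidelity. The
set-up is ideal (no losses, detection errors or delays). The Rabi angle
$\theta_0$ and the dispersive phase shift $\phi_0$ are fixed, with
$(\theta_0/\pi)^2$ and $\phi_0/\pi$ irrational. Let
$\lambda_n=|\sin(\theta_0\sqrt n/2)|$. When the resonant atoms are prepared
and detected in the energy basis, as in the feedback scheme analyzed by
Silveira, Pereira da Silva and Rouchon, the optimal number is of order
$\sum_{n=1}^\nu\lambda_n^{-2}$. No controller using the same interactions can
beat the order $\sum_{n=1}^\nu\lambda_n^{-1}$, even with entangled atoms and a
quantum memory. The main result is that, if $n^2\lambda_n\to\infty$, this second
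order is attained by unentangled atoms, each used once, with Ramsey pulses and
classical feedback. For almost every $\theta_0$ the condition holds, and the
two orders are $\nu^2$ and $\nu$ up to logarithmic factors.
\end{abstract}

\section{INTRODUCTION}

In~\cite{SPR}, Silveira, Pereira da Silva and Rouchon analyzed an ideal version
of the feedback experiment of~\cite{Zhou}. Two-level atoms cross a microwave
cavity one at a time. A dispersive atom gives information on the photon number,
and a resonant atom may add or remove one photon. It is proved in~\cite{SPR}
that a Lyapunov-based feedback drives every initial state with finite
photon-number support to the goal Fock state $\ket{\nb}$, almost surely,
provided that $\phi_0/\pi$ and $(\theta_0/\pi)^2$ are irrational. No rate is
given, and the tuning of the feedback for the best speed is left open. The
proof reduces the model to a classical Markov chain of populations. This is
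possible because the resonant atoms enter and are detected in the energy basis.

Here we ask how fast any feedback of this kind can be, and how much is lost by
keeping to the energy basis. A resonant atom couples $\ket{n-1}$ and $\ket n$
with an amplitude of modulus $\lambda_n=|\sin(\theta_0\sqrt n/2)|$. The
irrationality assumption excludes the trapping states $\lambda_n=0$
of~\cite{FJM}, but $\lambda_n$ still takes arbitrarily small values. Suppose
that the field has at most $\nu$ photons, and let $\nu$ grow while $\theta_0$,
$\phi_0$, $\nb$ and the required fidelity stay fixed.
Theorem~\ref{thm:lower} gives a lower bound of order
$\sum_{n=1}^\nu\lambda_n^{-2}$ on the worst-case number of atoms, for every
feedback in the model of~\cite{SPR}. It also gives a lower bound of order
$\sum_{n=1}^\nu\lambda_n^{-1}$ when arbitrary quantum operations on the atoms
are allowed. Both bounds are elementary, and the first one is easily attained.
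The main result, Theorem~\ref{thm:upper}, is that the second one is attained as
well, under the additional condition $n^2\lambda_n\to\infty$. The controller
needs only to rotate each atom before and after the cavity. For almost every
$\theta_0$, this lowers the optimal time from $\nu^{2+o(1)}$ to
$\nu(\log\nu)^{1+o(1)}$, and entanglement or quantum memory can gain at most a
further constant factor.

The slowing effect of small values of $\lambda_n$ is known in open loop. For
thermal atoms, Bruneau and Pillet~\cite{BP} related it to metastable states,
and Bruneau~\cite{Bruneau} proved that mixing can be arbitrarily slow.
See~\cite{BBP} for the corresponding quantum trajectories. The closest results
on coherent atoms concern quantum batteries. Seah et al.~\cite{Seah} showed, for
a ladder with uniform coupling, that coherent qubits transfer energy at first
order in the coupling, and incoherent ones at second order. The same mechanism
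underlies the two sums above. For a cavity with adjustable interaction time,
Salvia et al.~\cite{Salvia} obtained a constant-factor gain in charging power.
These two works maximize the stored energy, and they do not treat the
preparation of a Fock state across nearly trapping states. We know of no earlier
determination of the optimal time for that problem.

The difficulty is to drive one weak transition coherently during $1/\lambda_n$
steps, with atoms that are discarded after one passage. Dispersive atoms can be
tuned so that they do not distinguish $\ket{n-1}$ from $\ket n$. They then
confine the field to these two states, as in quantum Zeno
dynamics~\cite{FP,Raimond}. However, the neighbors of a very weak transition
have couplings of order $n^{-1/2}$. One therefore expects a leakage of order
$1/n$ per atom, which is too large when $1/\lambda_n\gg n$. We cancel this
leakage by feedback. As in~\cite{GW}, the atom is detected in a basis in which
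its back-action is a known unitary operator, here to first order. One complex
register then tracks the amplitudes that have leaked on both sides, and
the next atoms steer them back. The photon number is unknown, so the duration of
the drive is found by a geometric search, an idea borrowed from~\cite{BBHT}.

Section~\ref{sec:model} describes the model and three classes of controllers.
Section~\ref{sec:results} gives the lower bounds, the controller and the main
result, whose proof is only outlined there. Section~\ref{sec:angle} evaluates
the two sums. The full proof is in Section~\ref{sec:proof}, and
Section~\ref{sec:conclusion} contains some final comments. Auxiliary results
are proved in Appendices~\ref{app:speed}--\ref{app:sums}.

\section{IDEAL MODEL AND CLASSES OF CONTROLLERS}\label{sec:model}

Let $\{\ket n,\ n\in\NN\}$ be the Fock basis and $\bN$ the photon-number
operator. Let $\DD_\nu$ be the set of density operators $\rho$ such that
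$\rho\ket n=0$ for $n>\nu$. Throughout the paper, $\phi_0/\pi$ and
$(\theta_0/\pi)^2$ are fixed irrational numbers. Put
\[
 \vartheta_n=\tfrac{\theta_0}{2}\sqrt n,\qquad \lambda_n=|\sin\vartheta_n|,
\]
so that $\lambda_n>0$ for $n\ge1$. One atom crosses the cavity at each step. A
\emph{dispersive} atom with Ramsey phase $\phi_R$ has outcomes $g,e$ and
measurement operators
\begin{equation}\label{eq:disp}
 \bM_g=\cos\left(\tfrac{\phi_0\bN+\phi_R}{2}\right),\qquad
 \bM_e=\sin\left(\tfrac{\phi_0\bN+\phi_R}{2}\right).
\end{equation}
A \emph{resonant} atom interacts with the field through the unitary operator
\begin{equation}\label{eq:U}
 \bU=\bC\otimes\ket g\bra g+\bC_+\otimes\ket e\bra e
     +\bS\otimes\ket e\bra g-\bS^\dag\otimes\ket g\bra e,
\end{equation}
where $\bC\ket n=\cos\vartheta_n\ket n$,
$\bC_+\ket n=\cos\vartheta_{n+1}\ket n$, $\bS\ket0=0$ and
$\bS\ket n=\sin\vartheta_n\ket{n-1}$ for $n\ge1$. The controls $u=-1$ and $u=+1$
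of~\cite{SPR} are resonant atoms prepared in $\ket g$ and $\ket e$,
respectively, and detected in the basis $\{\ket g,\ket e\}$.

All controllers may use past outcomes and random numbers. We consider three
nested classes.
\begin{itemize}
\item A \emph{diagonal} controller chooses at each step $u=-1$, $u=+1$, or a
dispersive atom with any $\phi_R$. Every feedback law for the model
of~\cite{SPR} belongs to this class.
\item A \emph{Ramsey} controller may also prepare a resonant atom in any pure
state and detect it in any orthonormal basis. Each atom is detected before the
next one is prepared.
\item A \emph{general} controller has an arbitrary quantum memory, which
contains the atom. Between two steps it may perform any operation or
measurement on this memory. At each step it applies either $\bU$ or a unitary
operator on field and memory that commutes with $\bN$.
\end{itemize}
The state of the field after $k$ steps, conditioned on the outcomes, is denoted
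by $\rho_k$.

\begin{Def}\label{def:time}
Fix $\nb\in\NN$ and $0<\delta<1$. The \emph{optimal preparation time} of a class
is the least $k$ such that, for each $\rho_0\in\DD_\nu$, some controller of the
class achieves
\begin{equation}\label{eq:goal}
 \EE\,\bra{\nb}\rho_k\ket{\nb}\ge1-\delta .
\end{equation}
These times are denoted by $\Kd(\nu)\ge\Kr(\nu)\ge\Kg(\nu)$.
\end{Def}

Thus the lower bounds below apply to controllers that know $\rho_0$. The
controllers that attain them need to know only $\nu$.

\section{OPTIMAL PREPARATION OF FOCK STATES}\label{sec:results}

\subsection{Lower bounds and diagonal controllers}

\begin{lem}\label{lem:speed}
Let $f:\NN\to\mathbb R$, and assume that the photon number is bounded.
\begin{itemize}
\item[(a)] If $|f(n)-f(n-1)|\le\lambda_n^{-1}$ for all $n\ge1$, then a resonant
step of a general controller changes the mean of $f(\bN)$ by at most $1$. The
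other steps do not change it.
\item[(b)] If moreover $f(n)=0$ for $n\le m$, then the change is at most
$\lambda_{m+1}+3\sqrt P$, where $P$ is the probability of having more than $m$
photons before the step.
\item[(c)] For a diagonal controller, the conclusion of (a) requires only
$|f(n)-f(n-1)|\le\lambda_n^{-2}$.
\end{itemize}
\end{lem}

The proof is in Appendix~\ref{app:speed}.

\begin{thm}\label{thm:lower}
Assume that $(\theta_0/\pi)^2$ is irrational. For every $\nu>\nb$,
\[
 \Kg(\nu)\ge(1-\delta)\sum_{n=\nb+1}^{\nu}\frac1{\lambda_n},\qquad
 \Kd(\nu)\ge(1-\delta)\sum_{n=\nb+1}^{\nu}\frac1{\lambda_n^2}.
\]
Both bounds hold already for the initial state $\ket\nu\bra\nu$.
\end{thm}
\begin{proof}
Take $f(n)=\sum_{\nb<j\le\min(n,\nu)}\lambda_j^{-p}$, with $p=1$ in the first
case and $p=2$ in the second. Then $0\le f\le f(\nu)$ and $f(\nb)=0$. The mean
of $f(\bN)$ starts at $f(\nu)$, and it is at most $\delta f(\nu)$
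when~\eqref{eq:goal} holds. By Lemma~\ref{lem:speed}, $k\ge(1-\delta)f(\nu)$.
\end{proof}

The second bound is attained, up to a constant factor, by the following
\emph{reset}. Apply $u=-1$ during
$\lceil2\delta^{-1}\sum_{n=1}^\nu\lambda_n^{-2}\rceil$ steps. During the next
$\lceil2\delta^{-1}\sum_{n=1}^{\nb}\lambda_n^{-2}\rceil$ steps, apply $u=+1$
until $\nb$ outcomes $g$ have been seen, and send dispersive atoms afterwards.
The populations evolve as a classical chain in which the passage between $n$
and $n-1$ takes a geometric time with mean $\lambda_n^{-2}$. By Markov's
inequality, each of the two phases fails with probability at most $\delta/2$.
Hence the reset achieves~\eqref{eq:goal} on all of $\DD_\nu$.

\subsection{A Ramsey controller}

The controller is made of pulses, which are grouped into trials and then into
sweeps. It depends on two positive integers $A$ and $L$, chosen in
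Section~\ref{sec:proof}.

\smallskip\noindent\textbf{Pulses.}
A pulse of length $T$ uses $T$ atoms and an estimate $\hat\varphi$ of
$\phi_0m$ modulo $2\pi$, where $m$ is the current photon number. It updates a
register $z\in\mathbb C$, which starts at $0$. Let
\[
 \Sigma=\{z\in\mathbb C:\ |z|\le1,\ \operatorname{Re}z\ge1/3\}.
\]
\begin{itemize}
\item If $z\notin\Sigma$, let $\zeta=z/|z|$, with $\zeta=1$ for $z=0$. Send a
resonant atom in the state $(\ket g-\bar\zeta\ket e)/\sqrt2$, and detect it in
the basis $(\ket g-i\sigma\bar\zeta\ket e)/\sqrt2$, $\sigma=\pm1$.
By~\eqref{eq:U}, the measurement operator is $\frac{1-i\sigma}2\bR$, where
\begin{equation}\label{eq:R}
 \bR=\tfrac{1+i\sigma}2\bC+\tfrac{1-i\sigma}2\bC_++w\bS-\bar w\bS^\dag,
 \qquad w=-\tfrac{1-i\sigma}2\,\zeta .
\end{equation}
Replace $z$ by $z+w$.
\item If $z\in\Sigma$, send a dispersive atom with
$\phi_R=\phi_0/2-\hat\varphi$, and let $y$ be its outcome. If $y=e$, rotate the
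field by $(-1)^{\bN}$. In both cases replace $z$ by $r_yz$, where
\[
 r_g=2\cos(\phi_0/2)-1,\qquad r_e=-2\cos(\phi_0/2)-1 .
\]
\end{itemize}
The whole pulse is conjugated by $\exp(i\chi\bN)$, with $\chi$ uniform on
$[0,2\pi)$. At its end, $\chi$, $z$ and the outcomes of the pulse are discarded.

None of these rotations has to be applied to the field. Indeed, $\bU$ commutes
with $\bN+\ket e\bra e$, and the operators~\eqref{eq:disp} commute with $\bN$.
A rotation can therefore be postponed to the end of the pulse, by shifting the
phase of $\ket e$ in the later preparations and detections. There it has no
effect on the populations, and it is omitted.

Because of the average over $\chi$, a pulse, complete or interrupted, is a
channel that commutes with all rotations of the field. Its output populations
thus depend only on its input populations. The same is true, outcome by outcome,
of dispersive atoms and of the controls $u=\pm1$. Consequently, one may insert
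fictitious measurements of $\bN$ outside the pulses without changing the joint
law of the retained outcomes and the final photon number. The result of such a
measurement is called the \emph{level}. The controller does not know it.

\smallskip\noindent\textbf{Trials.}
To estimate the phase at level $m$, send $AT$ dispersive atoms with $\phi_R=0$
and $AT$ with $\phi_R=-\pi/2$. Score $+1$ for $g$ and $-1$ for $e$. Let $X_1,X_2$
be the two average scores, and let $\hat\varphi$ be an argument of $X_1+iX_2$. Then
$\EE|X_1+iX_2-\exp(i\phi_0m)|^2=1/(AT)$. The error
$x\equiv\phi_0m-\hat\varphi$, taken in $[-\pi,\pi]$, satisfies
$|x|\le\pi|X_1+iX_2-\exp(i\phi_0m)|$. Hence
\begin{equation}\label{eq:est}
 \EE\,x^2\le\frac{10}{AT}.
\end{equation}
A trial of length $T$ consists of such an estimate, a pulse of length $T$ based
on it, and a second estimate. Let $\phi_*$ be the distance from $\phi_0$ to
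$2\pi\mathbb Z$. The trial raises an \emph{alarm} if its two estimates are more
than $\phi_*/2$ apart on the circle.

\smallskip\noindent\textbf{Sweeps.}
A sweep has a \emph{cap} $\tau\in\{1,2,4,\dots\}$. It begins with $A$ atoms
$u=-1$, for which the outcome $e$ counts as an alarm. It continues with $L$
trials of each of the lengths $1,2,4,\dots,\tau$, in this order. It stops at the
first alarm. The next sweep has cap $1$ if there was an alarm, and cap $2\tau$
otherwise.

\smallskip
Given a horizon $k$, the controller runs sweeps, starting with cap $1$. It
interrupts them a fixed number of steps before $k$ and finishes with a reset of
fixed length. Define
\[
 \Phi(n)=\sum_{j=2}^n\frac1{\lambda_j},\qquad \Phi(0)=\Phi(1)=0 .
\]

\begin{thm}\label{thm:upper}
Let $\nb\in\NN$ and $0<\delta<1$. Assume that $\phi_0/\pi$ and
$(\theta_0/\pi)^2$ are irrational and that
\begin{equation}\label{eq:H}
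 \lim_{n\to\infty}n^2\lambda_n=\infty .
\end{equation}
Then the parameters of the above Ramsey controller and a constant $C_*$ can be
chosen, depending only on $\theta_0,\phi_0,\nb,\delta$, so that~\eqref{eq:goal}
holds for every density operator $\rho_0$ and every horizon
\[
 k\ge C_*\Big(1+\sum_{n\in\NN}\Phi(n)\bra n\rho_0\ket n\Big).
\]
\end{thm}

The proof, given in Section~\ref{sec:proof}, has two steps.

\smallskip\noindent\textbf{First Step.}
There exist $A$, $L$ and powers of two $\tau_m$, with $\tau_0=\tau_1=1$ and
$1\le\tau_m\le1/\lambda_m$ for $m\ge1$, that have the following property. A sweep
started at level $m$ with cap $\tau$ is called \emph{regular} if
\begin{itemize}
\item[(i)] it ends with an alarm at level $|m-1|$; or
\item[(ii)] $\tau<\tau_m$ and it ends without an alarm at level $m$.
\end{itemize}
For all $m$ and $\tau$, if $m'$ is the level at the end of the sweep, then
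\begin{equation}\label{eq:step1}
 \PP(\text{not regular})\le\tfrac1{22},\qquad
 \EE\big(\Phi(m')-\Phi(m)\big)_+\le\tfrac{\tau}{22}.
\end{equation}

\noindent\textbf{Second Step.}
The Markov chain $(m,\tau)$ has a Lyapunov function which, outside a set of two
states, decreases on average in proportion to the number of atoms used. The
field therefore reaches the lowest levels in mean time $O(\Phi(m))$. At any
later time it is likely to be close to them, so a reset of fixed length suffices.

\smallskip
Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with the reset, give the
optimal orders.

\begin{thm}\label{thm:orders}
Under the assumptions of Theorem~\ref{thm:upper}, for $\nu>\nb$,
\[
 \Kd(\nu)\asymp\sum_{n=1}^\nu\frac1{\lambda_n^2},\qquad
 \Kr(\nu)\asymp\Kg(\nu)\asymp\sum_{n=1}^\nu\frac1{\lambda_n},
\]
with implied constants depending only on $\theta_0,\phi_0,\nb,\delta$. The first
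relation does not require~\eqref{eq:H}.
\end{thm}

\section{DEPENDENCE ON THE RABI ANGLE}\label{sec:angle}

The size of the two sums depends on the arithmetic nature of $\theta_0$. The
next result is proved in Appendix~\ref{app:sums}.

\begin{prop}\label{prop:sums}
Assume that $(\theta_0/\pi)^2$ is irrational.
\begin{itemize}
\item[(a)] There is $c=c(\theta_0)>0$ such that
$\sum_{n=1}^\nu\lambda_n^{-1}\ge c\,\nu\log\nu$ and
$\sum_{n=1}^\nu\lambda_n^{-2}\ge c\,\nu^{3/2}$.
\item[(b)] Condition~\eqref{eq:H} holds if the irrationality exponent of
$(\theta_0/\pi)^2$ is less than $5/2$. In particular, it holds if
$(\theta_0/\pi)^2$ is algebraic, and it holds for almost every $\theta_0$.
\item[(c)] For almost every $\theta_0$, every $\varepsilon>0$ and all large
$\nu$,
\[
 \sum_{n=1}^\nu\frac1{\lambda_n}\le\nu(\log\nu)^{1+\varepsilon},\qquad
 \frac{\nu^2}{(\log\nu)^{2+\varepsilon}}\le\sum_{n=1}^\nu\frac1{\lambda_n^2}
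 \le\nu^2(\log\nu)^{2+\varepsilon}.
\]
\end{itemize}
\end{prop}

Speed is measured in~\cite{SPR} by the settling time $k_s$, the first step from
which $\bra{\nb}\rho_k\ket{\nb}$ stays above $0.9$. If $\EE k_s$ is finite,
Markov's inequality shows that the mean fidelity at step
$\lfloor2\EE k_s\rfloor$ is at least $0.45$. By Theorem~\ref{thm:lower}, every
diagonal feedback started at $\ket\nu\bra\nu$ thus has
$\EE k_s\ge0.22\sum_{n=\nb+1}^\nu\lambda_n^{-2}$. No choice of Lyapunov function
or gains can go below this value.

The obstruction is also visible at small photon numbers. The simulation
parameters printed in~\cite[Section~IV]{SPR} are $\nb=10$ and
$\theta_0=6.28/\sqrt{11}$, with $\rho_0$ uniform on $\ket0,\dots,\ket{15}$. They
give $\lambda_{11}^2=\sin^2(3.14)<2.6\cdot10^{-6}$. Under any diagonal feedback,
the probability of having more than $10$ photons at step $k$ is at least
$\frac5{16}(1-\lambda_{11}^2)^k$, which exceeds $0.24$ for $k=10^5$. Hence
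$\PP(k_s\le10^5)\le0.76/0.9$ and $\EE k_s>10^4$. The averages reported there are
below $100$, so they presumably come from a different value of $\theta_0$. This
does not affect the theorems of~\cite{SPR}.

\section{PROOF OF THEOREM~\ref{thm:upper} (RAMSEY CONTROLLER)}\label{sec:proof}

\noindent\textbf{Proof of the First Step:}\\
In this step, $C$ denotes constants that depend only on $\phi_0$. For $m\ge5$,
let $\ell$ be the integer nearest to $\vartheta_m/\pi$, and put
$\mu_m=\max_{|n-m|\le4}|\vartheta_n-\ell\pi|$. Then
\begin{equation}\label{eq:mu}
 \lambda_m\le\mu_m\le\tfrac\pi2\lambda_m+2|\theta_0|/\sqrt m .
\end{equation}
The First Step rests on the following estimate for a single pulse.

\begin{prop}\label{prop:pulse}
There exist $c_0,p_0,\eta_0\in(0,1)$, depending only on $\phi_0$, with the
following property. Let $m\ge5$, and let $\eta$ satisfy
\[
 \mu_m+\mu_m^2/\sqrt{\lambda_m}+1/\sqrt A\le\eta\le\eta_0 .
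\]
Apply to $\ket m$ a pulse of length $T\le1/\lambda_m$ whose estimate
satisfies~\eqref{eq:est}. Then:
\begin{itemize}
\item[(a)] after any number $k\le T$ of its atoms, the mean population outside
$\{m-1,m\}$ is at most $C\eta(\sqrt{\lambda_mT}+1/T)$;
\item[(b)] if $c_0/2<\lambda_mT\le c_0$, the pulse ends at level $m-1$ with
probability at least $p_0$.
\end{itemize}
\end{prop}

Let us first deduce~\eqref{eq:step1}. Given $0<\gamma\le c_0$, call a level
$m\ge1$ \emph{slow} if $\lambda_m\le\gamma$. The smallest slow level tends to
infinity as $\gamma\to0$, and we take $\gamma$ so small that it is at least $5$.
Put
\[
 \eta=1/\sqrt A+\sup_{m\text{ slow}}\big(\mu_m+\mu_m^2/\sqrt{\lambda_m}\big).
\]
By~\eqref{eq:mu},
$\mu_m^2/\sqrt{\lambda_m}\le5\lambda_m^{3/2}+8\theta_0^2(m^2\lambda_m)^{-1/2}$.
Thus $\eta\to0$ as $\gamma\to0$ and $A\to\infty$, and we may assume
$\eta\le\eta_0$. This is the only use of~\eqref{eq:H}. For slow $m$, let $\tau_m$
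be the power of two such that $c_0/2<\lambda_m\tau_m\le c_0$. For the other
levels, let $\tau_m=1$.

Consider a sweep started at $(m,\tau)$. Its \emph{opening} consists of the $A$
initial atoms and, if $m$ is slow or $m=0$, of the trials of length at most
$\min(\tau,\tau_m)$. A trial of the opening is a \emph{fault} if it starts at
level $m$ and either ends outside $\{m,|m-1|\}$ or has an estimation error of
modulus at least $\phi_*/4$. A pulse of length $1$ is a single resonant atom. It
takes level $0$ to level $1$ with probability $\lambda_1^2/2$, and leaves it at
$0$ otherwise. For slow $m$, the sum of $\sqrt{\lambda_mT}+1/T$ over
$T=1,2,4,\dots,\tau_m$ is at most $6$. By Proposition~\ref{prop:pulse}(a),
\eqref{eq:est} and Chebyshev's inequality, a fault therefore occurs with
probability at most $CL\eta$.

Suppose that there is no fault. Then, during the opening, an alarm is raised
exactly when the level changes. So either (i) holds, or the opening is completed
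at level $m$ without an alarm. The latter event is (ii) if $\tau<\tau_m$.
If $\tau\ge\tau_m$, call it a \emph{stall}. A stall has probability at most
$(1-p_0)^L$ if $m$ is slow, at most $(1-\lambda_1^2/2)^L$ if $m=0$, and at most
$(1-\gamma^2)^A$ otherwise. With $p=\min(p_0,\lambda_1^2/2)$, the probability of a
fault or a stall is thus at most
\[
 P_*=CL\eta+(1-p)^L+(1-\gamma^2)^A .
\]
Outside these events the sweep is regular.

Now let $f=(\Phi-\Phi(m))_+$. The initial atoms cannot raise the level. A trial
of length $T$ in the opening that starts at level $m$ ends with
$\EE f\le CT\sqrt\eta$. For slow $m$ this follows from
Lemma~\ref{lem:speed}(b) and Proposition~\ref{prop:pulse}(a), since
$\lambda_{m+1}\le\mu_m$. For $m=0$ it follows from $\Phi(1)=0$. Stop at the first
fault, the first alarm or the end of the opening, whichever comes first. Summing
over the trials gives $\EE f\le CL\tau\sqrt\eta$ at that time. The sweep can go
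on only after a fault or a stall, and then it uses at most $2L\tau$ more resonant
atoms. By Lemma~\ref{lem:speed}(a),
\[
 \EE f(m')\le\big(CL\sqrt\eta+2LP_*\big)\tau .
\]
Choose $L$ such that $2L(1-p)^L\le1/50$. Then take $\gamma$ small, and finally $A$
large, so that the coefficient of $\tau$ is at most $1/22$. This also gives
$P_*\le1/22$, and~\eqref{eq:step1} follows.

The proof of Proposition~\ref{prop:pulse} uses two properties of the register,
which are established in Appendix~\ref{app:register}.

\begin{lem}\label{lem:register}
Give the outcomes of a pulse any probability law under which each resonant
outcome $\sigma$ is uniform, conditionally on the past.
\begin{itemize}
\item[(a)] One always has $|z|\le3$. Conditionally on the past, any $14$
consecutive atoms include a dispersive one with probability at least $1/16$.
\item[(b)] Let $v_0=0$ and $v_{k+1}=H_kv_k+F_k$, where $H_k$ and $F_k$ are
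functions of the first $k+1$ outcomes. Assume that $H_k=1$ at resonant steps, that
the conditional mean of $|H_k|$ is at most $\kappa<1$ at dispersive steps, and that
$\EE|F_k|\le B$ for all $k$. Then $\EE|v_k|\le224B/(1-\kappa)$ for all $k$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Proposition~\ref{prop:pulse}]
Write $\lambda=\lambda_m$ and $\mu=\mu_m$. Until the last part of the proof, the
estimation error $x$ is fixed, with $|x|\le x_0$ for a small constant
$x_0=x_0(\phi_0)>0$.

\smallskip\emph{1) A reference law.}
Put $\beta_j=\frac12\big(\phi_0(j+\frac12)+x\big)$. For small $x_0$, both
$\cos\beta_0$ and $\sin\beta_0$ are bounded away from zero. Under the
\emph{reference law}, resonant outcomes are uniform, and the outcomes $g,e$ of a
dispersive atom have probabilities $\cos^2\beta_0,\sin^2\beta_0$. In this proof
$\EE$ refers to that law.

Divide each measurement operator by a scalar whose squared modulus is the
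reference probability of its outcome. Let $\ket\psi$ be the image of $\ket m$
under the successive rescaled operators, and put
$\psi_j=\langle m+j|\psi\rangle$. The mean population of $\ket{m+j}$ in the real
experiment is then $\EE|\psi_j|^2$. In particular $\EE|\psi_j|\le1$. A random
quantity is said to be $O_1(B)$ if its mean modulus is at most $CB$, uniformly in
time. A prime denotes the value after one more atom.

Put $s_j=\sin(\vartheta_{m+j}-\ell\pi)$, so that $|s_0|=\lambda$ and $|s_j|\le\mu$
for $|j|\le4$. At a resonant step, take $(-1)^\ell\bR$ as the rescaled operator.
For $-4\le j\le3$, \eqref{eq:R} gives
\begin{equation}\label{eq:res}
 \psi_j'=d_j\psi_j+ws_{j+1}\psi_{j+1}-\bar ws_j\psi_{j-1},\qquad
 d_j=1-\tfrac{1+i\sigma}4s_j^2-\tfrac{1-i\sigma}4s_{j+1}^2+O(\mu^4).
\end{equation}
At a dispersive step, take $\psi_j'=h_j\psi_j$, where
$h_j=\cos\beta_j/\cos\beta_0$ for the outcome $g$ and
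$h_j=(-1)^j\sin\beta_j/\sin\beta_0$ for the outcome $e$. Write $r=r_y$. The
triple-angle formulas give
\begin{equation}\label{eq:h}
 h_0=1,\qquad h_{-1}=1+O(|x|),\qquad h_1=r+O(|x|),\qquad h_{-2}=r+O(|x|).
\end{equation}
The means over the outcome are $\EE h_{-1}=\cos(\beta_0+\beta_{-1})$,
$\EE h_1=\cos(\beta_0+\beta_1)$ and $\EE h_1^2=1$. Hence
\begin{equation}\label{eq:means}
 \EE h_{-1}=\cos x,\qquad \EE r=\cos\phi_0+O(|x|),\qquad \EE r^2=1+O(|x|).
\end{equation}
Finally,
\[
 \EE|h_j|=|\cos\beta_0\cos\beta_j|+|\sin\beta_0\sin\beta_j|
 =\max\Big\{\big|\cos\tfrac{j\phi_0}2\big|,\
 \big|\cos\big(\tfrac{(j+1)\phi_0}2+x\big)\big|\Big\}.
\]
Since $\phi_0/\pi$ is irrational and $x_0$ is small, this is at most some
$\kappa(\phi_0)<1$ for $j\in\{-4,-3,-2,1,2,3\}$.

\smallskip\emph{2) The register tracks the leaked amplitudes.}
For these six indices, \eqref{eq:res} gives $\psi_j'=\psi_j+O_1(\mu)$ at resonant
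steps. By Lemma~\ref{lem:register}(b), $\psi_j=O_1(\mu)$. Inserting this
in~\eqref{eq:res} for $j=2$ and $j=-3$, and using the lemma again, one gets
$\psi_2=O_1(\mu^2)$ and $\psi_{-3}=O_1(\mu^2)$. Therefore, at resonant steps,
\[
 \psi_1'=\psi_1-\bar ws_1\psi_0+O_1(\mu^3),\qquad
 \psi_{-2}'=\psi_{-2}+ws_{-1}\psi_{-1}+O_1(\mu^3),
\]
while $\psi_0$ and $\psi_{-1}$ change by $O_1(\mu^2+\lambda)$. Define
\[
 v_+=\psi_1+\bar zs_1\psi_0,\qquad v_-=\psi_{-2}-zs_{-1}\psi_{-1}.
\]
Both vanish initially. At a resonant step $z'=z+w$, so
$v_\pm'=v_\pm+O_1(\mu^3+\mu\lambda)$. At a dispersive step $z'=rz$, so
\eqref{eq:h} gives $v_+'=h_1v_++O_1(\mu|x|)$ and $v_-'=h_{-2}v_-+O_1(\mu|x|)$.
A third use of Lemma~\ref{lem:register}(b) yields
\begin{equation}\label{eq:v}
 v_\pm=O_1(\mu^3+\mu\lambda+\mu|x|).
\end{equation}

\smallskip\emph{3) The two central amplitudes.}
Put $\varepsilon=\mu^4+\mu\lambda+\mu^2|x|$. At a resonant step one has
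$w\bar z=-\frac{1-i\sigma}2|z|$, and the quantity
\[
 q=|z'|^2-|z|^2=\tfrac12-|z|
\]
does not depend on $\sigma$. Eliminate $\psi_1$ and $\psi_{-2}$
from~\eqref{eq:res} by means of~\eqref{eq:v}. Since $\lambda^2\le\mu\lambda$,
\begin{align*}
 \psi_0'&=\big(1-\tfrac{1-i\sigma}2s_1^2q\big)\psi_0-\bar ws_0\psi_{-1}
          +O_1(\varepsilon),\\
 \psi_{-1}'&=\big(1-\tfrac{1+i\sigma}2s_{-1}^2q\big)\psi_{-1}+ws_0\psi_0
          +O_1(\varepsilon).
\end{align*}
The real parts of the terms in $q$ are removed by the change of variables
\[
 a=\big(1+\tfrac12s_1^2|z|^2\big)\psi_0,\qquad
 b=\big(1+\tfrac12s_{-1}^2|z|^2\big)\psi_{-1}.
\]
Indeed, at a resonant step,
\[
 a'=\big(1+\tfrac{i\sigma}2s_1^2q\big)a-\bar ws_0b+O_1(\varepsilon),\qquad
 b'=\big(1-\tfrac{i\sigma}2s_{-1}^2q\big)b+ws_0a+O_1(\varepsilon).
\]
At a dispersive step, put $\xi=\frac12|z|^2(r^2-\EE r^2)$. By~\eqref{eq:h}
and~\eqref{eq:means},
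\[
 a'=(1+s_1^2\xi)a+O_1(\varepsilon),\qquad
 b'=\big(1+s_{-1}^2\xi+h_{-1}-\cos x\big)b+O(x^2)\,b+O_1(\varepsilon).
\]
Note that $\sigma q$, $\xi$ and $h_{-1}-\cos x$ all have conditional mean zero.

We also need an a priori bound on $b$. Each step preserves the mean squared norm
of any vector that depends only on the past outcomes. The only term that passes
from the photon numbers $\ge m$ to those $<m$ is $ws_0\psi_0\ket{m-1}$. So
$(\EE\sum_{j<0}|\psi_j|^2)^{1/2}$ grows by at most $\lambda$ per step, and
$(\EE|b|^2)^{1/2}\le C\lambda T$ throughout the pulse.

Let $Y_k=(a,b)^\top$ after $k$ atoms. Let $w_k$ be the value of $w$ at the next
step, with $w_k=0$ if that step is dispersive. We have shown that
\[
 Y_{k+1}=(I+s_0J_k)Y_k+\Xi_k+O_1(\varepsilon+x^2\lambda T),\qquad
 J_k=\begin{pmatrix}0&-\bar w_k\\ w_k&0\end{pmatrix},
\]
where the $\Xi_k$ are martingale differences with
$(\EE|\Xi_k|^2)^{1/2}\le C(\mu^2+|x|\lambda T)$. Moreover,
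$|\Xi_k|\le C\mu^2|Y_k|$ whenever $J_k\ne0$. The matrix
$W_k=\exp(s_0J_{k-1})\cdots\exp(s_0J_0)$ is unitary and depends only on the first
$k$ outcomes. It satisfies
\[
 W_{k+1}^{-1}Y_{k+1}=W_k^{-1}Y_k+W_k^{-1}\Xi_k+O_1(\varepsilon+x^2\lambda T).
\]
The terms $W_k^{-1}\Xi_k$ are again martingale differences, so they are
orthogonal in $L^2$. Also, $(\psi_0,\psi_{-1})^\top=Y_k+O_1(\mu^2)$. Summing, one
obtains after any $k\le T$ atoms
\begin{equation}\label{eq:approx}
 \EE\left|\binom{\psi_0}{\psi_{-1}}-W_k\binom10\right|\le\mathcal E(x)
 :=C\big(\mu^2\sqrt T+|x|\lambda T^{3/2}+\varepsilon T+x^2\lambda T^2\big).
\end{equation}

\smallskip\emph{4) The drive accumulates.}
The second component of $W_T(1,0)^\top$ is $s_0\sum_{k<T}w_k+O(\lambda^2T^2)$.
Let $z_k$ be the register after $k$ atoms, and let $r_k$ be the value of $r$ if
the next step is dispersive. The update rules give
\[
 \sum_{k<T}w_k=z_T+\sum_{k<T,\ z_k\in\Sigma}(1-r_k)z_k .
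\]
For small $x_0$, \eqref{eq:means} shows that the real part of each term of the
last sum has conditional mean at least $(1-\cos\phi_0)/6>0$. By
Lemma~\ref{lem:register}(a), the mean number of terms is at least
$\lfloor T/14\rfloor/16$, and $|z_T|\le3$. Hence
$\EE\operatorname{Re}\sum_{k<T}w_k\ge c_1T-C$ for some $c_1=c_1(\phi_0)\in(0,1)$.
At the end of the pulse,
\begin{equation}\label{eq:gain}
 \EE|\psi_{-1}|\ge c_1\lambda T-C\lambda^2T^2-C\lambda-\mathcal E(x).
\end{equation}

\smallskip\emph{5) Average over the estimate.}
By~\eqref{eq:est}, the event $|x|>x_0$ has probability at most
$C/(AT)\le C\eta/T$. The mean of $\mathcal E(x)$ is at most
\[
 C\big(\mu^2\sqrt T+\mu^4T+\mu\lambda T+\lambda T/\sqrt A\big)
 \le C\eta\sqrt{\lambda T},
\]
because $\mu^2\sqrt T\le\eta\sqrt{\lambda T}\le1$ and $\lambda T\le1$. For
$|x|\le x_0$, the inequality $t^2\ge2t-1$ and~\eqref{eq:approx} give
$\EE(|\psi_0|^2+|\psi_{-1}|^2)\ge1-2\mathcal E(x)$. This proves (a).

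Choose $c_0<1$ such that $Cc_0\le c_1/2$ in~\eqref{eq:gain}, and let
$c_0/2<\lambda T\le c_0$. The integral of $\EE|\psi_{-1}|$ over the event
$|x|\le x_0$ is then at least $c_1c_0/4-C\eta$. This is at least $c_1c_0/8$ if
$\eta_0$ is small. By the Cauchy--Schwarz inequality, (b) holds with
$p_0=(c_1c_0/8)^2$.
\end{proof}

\noindent\textbf{Proof of the Second Step:}\\
The parameters $A$ and $L$ are now fixed, and $C$ may also depend on $\theta_0$.
The level and the cap at the start of the successive sweeps form a Markov chain.
Let $Z=\{(0,1),(1,1)\}$ and
\[
 \Psi(m,\tau)=2\Phi(m)+|\tau-\tau_m|-\tau_m .
\]
One has $\Psi(m,1)=2\Phi(m)-1$. Also $\Psi\ge-1$, because $\tau_0=\tau_1=1$ and
$\tau_m\le\Phi(m)$ for $m\ge2$. Consider a sweep started at $(m,\tau)\notin Z$,
and let $(m',\tau')$ be the next state. The increment of $\Psi$ is:
\begin{itemize}
\item at most $-2/\lambda_m+2\tau_m-\tau\le-\tau$, in case (i) with $m\ge2$;
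\item equal to $1-\tau\le-\tau/2$, in case (i) with $m\le1$, where necessarily
$\tau\ge2$;
\item equal to $-\tau$ in case (ii), since then $\tau'=2\tau\le\tau_m$;
\item at most $2(\Phi(m')-\Phi(m))_++3\tau$ if the sweep is not regular, since
$|\Psi(m,\tau)-2\Phi(m)|\le\tau$ and $\tau'\le2\tau$.
\end{itemize}
By~\eqref{eq:step1},
\[
 \EE\,\Psi(m',\tau')-\Psi(m,\tau)
 \le-\frac{21}{22}\cdot\frac\tau2+\frac{2\tau}{22}+\frac{3\tau}{22}
 =-\frac\tau4 .
\]
Sum this inequality until the chain enters $Z$, and use monotone convergence. The
mean sum of the caps used before then is at most $4(\Psi(m,\tau)+1)$. A sweep with
cap $\tau$ has at most $A+2L(4A+1)\tau\le C\tau$ atoms. So the first step $k_Z$ at
which a sweep starts in $Z$ satisfies
\begin{equation}\label{eq:kZ}
 \EE\,k_Z\le C\sum_{n\in\NN}\Phi(n)\bra n\rho_0\ket n .
\end{equation}

One sweep from $Z$ can reach only finitely many states. Hence the number of atoms
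between two successive visits to $Z$ has finite mean, for both starting points.
Let $\pi_j$ be the larger of the two probabilities that this number exceeds $j$.
Then $\sum_j\pi_j<\infty$, and we choose $n_1$ such that
$\sum_{j>n_1}\pi_j\le\delta/3$. Let $k_1$ be the length of the reset for
$\DD_{n_1+1}$ with error $\delta/3$. The controller interrupts the sweeps at step
$k'=k-k_1$ and applies this reset.

Decompose according to the last visit to $Z$ up to step $k'$. The probability
that no sweep starts in $Z$ during $[k'-n_1,k']$ is at most
\[
 \PP(k_Z>k')+\sum_{j>n_1}\pi_j .
\]
By~\eqref{eq:kZ} and Markov's inequality, this is at most $2\delta/3$ when $C_*$ is
large enough. Each atom adds at most one photon. So, outside this event, the level
at step $k'$ is at most $n_1+1$, and the reset fails with probability at most
$\delta/3$. This gives~\eqref{eq:goal} and proves Theorem~\ref{thm:upper}.
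\hfill$\square$

\section{CONCLUDING REMARKS}\label{sec:conclusion}

For almost every fixed Rabi angle, the restriction to the energy basis, on which
the analysis of~\cite{SPR} rests, squares the optimal preparation time, up to
logarithmic factors. Rotations of single atoms and classical feedback recover
the best order that the two interactions allow.

The results are asymptotic in $\nu$, and the constants of the Ramsey controller
have not been optimized. They concern an interaction time that is not retuned as
$\nu$ grows, and a field that is not driven by a classical source. Two questions
remain open. The first is whether $\Kr(\nu)\asymp\Kg(\nu)$ still holds
when~\eqref{eq:H} fails. The proof above leaves an error of order $\mu_m^4$ per
atom, which is about $m^{-2}$ near a trapping state, and one could try to cancel it
as well. The second is how much of the gain survives detection errors, since the
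cancellation uses the outcome of every atom of a pulse.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

Operations on the memory and unitary operators commuting with $\bN$ preserve the
mean of $f(\bN)$. The operator $\bU$ fixes $\ket{0,g}$, and it is a rotation by
$\vartheta_n$ in the plane with basis $(\ket{n,g},\ket{n-1,e})$. In this plane,
$\bU^\dag f(\bN)\bU-f(\bN)$ equals
\[
 \big(f(n)-f(n-1)\big)\sin\vartheta_n
 \begin{pmatrix}-\sin\vartheta_n&-\cos\vartheta_n\\
                -\cos\vartheta_n&\sin\vartheta_n\end{pmatrix}.
\]
The matrix has norm $1$, which proves (a). For an atom prepared in $\ket g$ or
$\ket e$, only the diagonal entries contribute, which proves (c).

In case (b), the planes with $n\le m$ contribute nothing. Those with $n\ge m+2$
contain only states with more than $m$ photons, so together they contribute at
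most $P\le\sqrt P$. In the plane $n=m+1$, the diagonal entries contribute at most
$\lambda_{m+1}$. The off-diagonal entries contribute at most $2\sqrt P$, by the
Cauchy--Schwarz inequality. The resulting bound is concave in $P$, so it remains
true after averaging over past outcomes.

\subsection{Proof of Lemma~\ref{lem:register}}\label{app:register}

\noindent\textbf{Proof of (a):}
A dispersive step starts from $|z|\le1$, and $|r_y|\le3$. A resonant step gives
\[
 z'=\zeta\big(|z|-\tfrac12+\tfrac{i\sigma}2\big),\qquad
 |z'|^2=|z|^2-|z|+\tfrac12 .
\]
Thus $|z'|\le|z|-1/4$ if $|z|\ge1$, and $1/2\le|z'|\le1/\sqrt2$ if $|z|\le1$. It
follows that $|z|\le3$ at all times, and that $1/2\le|z|\le1/\sqrt2$ after nine
consecutive resonant steps. From then on, each resonant step with $\sigma=+1$
increases $\arg z$ by an angle between $3\pi/8$ and $\pi/2$. After at most four
such steps, $|\arg z|\le\pi/4$. Then $\operatorname{Re}z\ge1/(2\sqrt2)>1/3$, and the
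next atom is dispersive. These outcomes have probability at least $1/16$.

\smallskip\noindent\textbf{Proof of (b):}
Consider the product of $|H_k|$ over $14$ consecutive steps. The factors before
the first dispersive step equal $1$. The factor at that step has conditional mean
at most $\kappa$, and the later ones have conditional mean at most $1$. By (a), the
product has conditional mean at most $\kappa_1=1-(1-\kappa)/16$. Since
$v_k=\sum_{j<k}F_j\prod_{j<i<k}H_i$,
\[
 \EE|v_k|\le B\sum_{i\ge0}\kappa_1^{\lfloor i/14\rfloor}=\frac{224B}{1-\kappa}.
\]

\subsection{Proof of Proposition~\ref{prop:sums}}\label{app:sums}

Put $\alpha=4\pi^2/\theta_0^2$, so that $\lambda_n=|\sin(\pi\sqrt{n/\alpha})|$.
Let $\Delta_\ell$ be the distance from $\alpha\ell^2$ to $\mathbb Z$, and let
$I_\ell$ be the set of integers in
$[\alpha(\ell-\frac12)^2,\alpha(\ell+\frac12)^2)$. For $\ell\ge1$ and
$n\in I_\ell$, one has $\lambda_n\asymp|n-\alpha\ell^2|/\ell$, with constants
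depending on $\alpha$. For large $\ell$, the set $I_\ell$ extends to a distance of
order $\ell$ on both sides of $\alpha\ell^2$. Therefore
\begin{equation}\label{eq:blocks}
 \sum_{n\in I_\ell}\frac1{\lambda_n}\asymp\ell\log\ell+\frac\ell{\Delta_\ell},
 \qquad
 \sum_{n\in I_\ell}\frac1{\lambda_n^2}\asymp\frac{\ell^2}{\Delta_\ell^2},
 \qquad
 \min_{n\in I_\ell}n^2\lambda_n\asymp\ell^3\Delta_\ell .
\end{equation}

\noindent\textbf{Proof of (a):}
Sum the first two relations over $\ell\le\sqrt{\nu/\alpha}-1$, and use
$\Delta_\ell\le1/2$.

\smallskip\noindent\textbf{Proof of (b):}
The numbers $\alpha$ and $(\theta_0/\pi)^2=4/\alpha$ have the same irrationality
exponent. If it is less than $5/2$, there are $t<5/2$ and $c>0$ such that
$|\alpha-i/j|\ge cj^{-t}$ for all integers $i$ and $j\ge1$. Taking $j=\ell^2$ gives
$\ell^3\Delta_\ell\ge c\ell^{5-2t}\to\infty$. The exponent equals $2$ for almost
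every real number, by the Borel--Cantelli lemma, and for every algebraic
irrational number, by Roth's theorem~\cite{Roth}.

\smallskip\noindent\textbf{Proof of (c):}
We use the classical second-moment method of metric number theory
(see~\cite{Harman}). Since $\Delta_\ell$ depends only on $\alpha$ modulo $1$, take
$\alpha$ uniform on $[0,1]$. For an integer $Q\ge1$ and a real $y\ge2$, let
$X(Q,y)$ count the integers $\ell\in(Q,2Q]$ with $\Delta_\ell\le1/y$. Its mean is
$2Q/y$.

The Fourier coefficients $G_j$ of the indicator of $[-1/y,1/y]$ modulo $1$ satisfy
$|G_j|\le\min(2/y,1/|j|)$. So $\sum_{j\ne0}|G_{jp}|^2\le C/(yp)$ for every integer
$p\ge1$, with $C$ absolute. Let $d=\gcd(\ell,\ell')$. By Parseval's identity and the
Cauchy--Schwarz inequality, the covariance of the terms $\ell$ and $\ell'$ is
\[
 \sum_{j\ne0}G_{j(\ell/d)^2}\,G_{j(\ell'/d)^2}\le\frac{Cd^2}{y\ell\ell'} .
\]
For each $d\le2Q$ there are at most $(2Q/d)^2$ such pairs. Hence the variance of
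$X(Q,y)$ is $O(Q/y)$.

Let $Q$ run over the large powers of two, and put
$\omega=(\log Q)^{1+\varepsilon/3}$. Let $V$ be the sum of $2yX(Q,y)$ over the powers
of two $y\in[2,Q\omega]$. It has mean $O(Q\log Q)$ and, by Minkowski's inequality,
standard deviation $O(Q\sqrt\omega)$. By the inequalities of Markov and Chebyshev,
each of the events
\[
 X(Q,Q/\omega)=0,\qquad X(Q,Q\omega)>0,\qquad V>Q\omega
\]
has probability $O(1/\omega)$. These probabilities are summable over $Q$. So, for
almost every $\alpha$, none of the events occurs when $Q$ is large. In that case
\[
 \frac Q\omega\le\max_{Q<\ell\le2Q}\frac1{\Delta_\ell}
 \le\sum_{Q<\ell\le2Q}\frac1{\Delta_\ell}\le V\le Q\omega ,
\]
and therefore $Q^2/\omega^2\le\sum_{Q<\ell\le2Q}\Delta_\ell^{-2}\le Q^2\omega^2$.
Insert these bounds in~\eqref{eq:blocks} and sum over $Q$ up to the order of
$\sqrt\nu$. This proves (c) for the given $\varepsilon$, the constants being absorbed
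by the spare power of $\log\nu$. It remains to let $\varepsilon$ run over a sequence
tending to zero.

\begin{thebibliography}{99}

\bibitem{BBP}
T.~Benoist, L.~Bruneau, and C.~Pellegrini.
Quantum trajectory of the one atom maser.
arXiv:2403.20094, 2024.

\bibitem{BBHT}
M.~Boyer, G.~Brassard, P.~H{\o}yer, and A.~Tapp.
Tight bounds on quantum searching.
\emph{Fortschritte der Physik}, 46:493--505, 1998.

\bibitem{Bruneau}
L.~Bruneau.
Mixing properties of the one-atom maser.
\emph{Journal of Statistical Physics}, 155:888--908, 2014.

\bibitem{BP}
L.~Bruneau and C.-A. Pillet.
Thermal relaxation of a QED cavity.
\emph{Journal of Statistical Physics}, 134:1071--1095, 2009.

\bibitem{FP}
P.~Facchi and S.~Pascazio.
Quantum Zeno subspaces.
\emph{Physical Review Letters}, 89:080401, 2002.

\bibitem{FJM}
P.~Filipowicz, J.~Javanainen, and P.~Meystre.
Quantum and semiclassical steady states of a kicked cavity mode.
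\emph{Journal of the Optical Society of America B}, 3:906--910, 1986.

\bibitem{GW}
M.~Gregoratti and R.~F. Werner.
Quantum lost and found.
\emph{Journal of Modern Optics}, 50:915--933, 2003.

\bibitem{Harman}
G.~Harman.
\emph{Metric Number Theory}.
Oxford University Press, 1998.

\bibitem{Raimond}
J.-M. Raimond, P.~Facchi, B.~Peaudecerf, S.~Pascazio, C.~Sayrin, I.~Dotsenko,
S.~Gleyzes, M.~Brune, and S.~Haroche.
Quantum Zeno dynamics of a field in a cavity.
\emph{Physical Review A}, 86:032120, 2012.

\bibitem{Roth}
K.~F. Roth.
Rational approximations to algebraic numbers.
\emph{Mathematika}, 2:1--20, 1955.

\bibitem{Salvia}
R.~Salvia, M.~Perarnau-Llobet, G.~Haack, N.~Brunner, and S.~Nimmrichter.
Quantum advantage in charging cavity and spin batteries by repeated interactions.
\emph{Physical Review Research}, 5:013155, 2023.

\bibitem{Seah}
S.~Seah, M.~Perarnau-Llobet, G.~Haack, N.~Brunner, and S.~Nimmrichter.
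Quantum speed-up in collisional battery charging.
\emph{Physical Review Letters}, 127:100601, 2021.

\bibitem{SPR}
H.~B. Silveira, P.~S. Pereira da Silva, and P.~Rouchon.
Stabilization of photon-number states via single-photon corrections: a first
convergence analysis under an ideal set-up.
arXiv:1503.06933, 2015.

\bibitem{Zhou}
X.~Zhou, I.~Dotsenko, B.~Peaudecerf, T.~Rybarczyk, C.~Sayrin, S.~Gleyzes,
J.-M. Raimond, M.~Brune, and S.~Haroche.
Field locked to a Fock state by quantum feedback with single photon corrections.
\emph{Physical Review Letters}, 108:243602, 2012.

\end{thebibliography}
\end{document}
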